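# The Optimal Sherali-Adams Level for Max Independent Set on Noisy Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen and Moharrami proved that a constant level of the Sherali-Adams hierarchy estimates the independence number of any graph close to an $H$-minor-free graph. Their level depends on $H$ and on the accuracy $\epsilon$ through the graph minor structure theorem. We show that level $O(h^2/\epsilon)$ suffices, where $h=|V(H)|$, for arbitrary nonnegative vertex weights. With unit weights and $d\le n/2$ corrupted edges or vertices, the integrality gap is at most $1+\epsilon+4hd/n$. For $H=K_h$ with $h\ge5$, the level is optimal up to an absolute constant when $\epsilon$ is small. So is the noise term, when $d\le n/h$ and $d$ is large compared with the level. The upper bound rests on an elementary proof that deleting an $\epsilon$ fraction of the weight of a $K_h$-minor-free graph can reduce its tree-width to $O(h^2/\epsilon)$. Our results concern the value of the relaxation, and we give no rounding algorithm.

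## 1 Introduction

Max Independent Set is hard to approximate in general, but it has approximation schemes on graphs that exclude a fixed minor. Most of these schemes begin by computing a decomposition of the input. The Sherali-Adams (SA) hierarchy does not. Its level $r$ is a linear program of size $n^{O(r)}$ that is written in the same way for every graph, so it can be applied even when part of the input has been corrupted.

Magen and Moharrami [19] made this precise. Let $H$ have $h$ vertices, and let $G$ be an $n$-vertex graph at distance $d=O(n/(h\sqrt{\log h}))$ from an $H$-minor-free graph. Their main theorem says that at some level $r(\epsilon,H)$ the integrality gap is at most
$$1+\epsilon+O\big(dh\sqrt{\log h}/n\big).$$

We determine the right order of both parameters in this theorem. Level $O(h^2/\epsilon)$ gives gap $1+\epsilon+4hd/n$ for all $d\le n/2$. The same level works with vertex weights, and then the noise adds at most the weight of the corrupted vertices to the estimate. Conversely, for $h\ge5$ and small $\epsilon$, there are unweighted $K_h$-minor-free graphs that need level $\Omega(h^2/\epsilon)$ even without noise. A noise term of order $hd/n$ is necessary at level $r$ whenever $d$ lies between a large constant times $r$ and $n/h$.

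**Previous Work:** The level in [19] comes from the low tree-width partitions of DeVos et al. [8]. Their width can be taken linear in $1/\epsilon$ [7], with a coefficient supplied by the structure theorem. That theorem now has polynomial bounds, of very large degree [15]. Romero, Wrochna and Živný [23] and Mezei, Wrochna and Živný [21] extended the SA approach to other problems and classes, again with the level set by the width of such decompositions. For unit weights and noisy edges, Chan and Har-Peled [5] and Bansal, Reichman and Umboh [3] find large independent sets by other algorithms.

For unit weights one can also bound the level through separators. Separators of size $\sigma\sqrt n$ reduce the tree-width to $r$ at the price of $O(\sigma^2n/r)$ vertices. The optimum may be of order $n/h$, so this gives level $O(\sigma^2h/\epsilon)$. Alon, Seymour and Thomas [2] proved $\sigma=O(h^{3/2})$ and conjectured $\sigma=O(h)$. Kawarabayashi and Reed [17] announced the latter using the structure theorem, and spectral methods come within polylogarithmic factors of it [25]. Even $\sigma=O(h)$ gives only level $O(h^3/\epsilon)$ by this route, and nothing for general weights.

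**Techniques:** We first prove that a $K_h$-minor-free graph with vertex costs $u$ has a balanced separator of cost $O(h\|u\|_2)$. The planar case is due to Djidjev [9], and weighted tree-width of minor-free graphs is studied in [26]. We need the linear dependence on $h$ for arbitrary costs.

Our proof grows a clique minor as in [2], and charges sparse cuts to the discarded side as in Plotkin, Rao and Smith [22]. As in Krivelevich and Nenadov [18], each new branch set is a cheap connected set that meets many large sets. They find it by a random walk. We find it by putting random prizes on the sets and applying concentration to the optimum of a prize-collecting problem.

We then apply the separator recursively, keeping its heavy vertices in a bag and deleting its light ones. Separators with a few uncharged vertices were studied by Dvořák [11]. Our threshold between heavy and light falls geometrically, which makes the total loss independent of the depth of the recursion.

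The lower bound combines the linear-equation gaps of Grigoriev [16] and Schoenebeck [24] with a drawing on a surface, in the spirit of the separator lower bound of [14].

Section 2 gives definitions. Section 3 proves the decomposition theorems, and Section 4 constructs the gap instances. Section 5 states and proves the main theorem.

## 2 Preliminaries

For a function $w$ on vertices we write $w(S)=\sum_{v\in S}w_v$. The maximum weight of an independent set is $\alpha(G,w)$, and we omit $w$ for unit weights. The set of vertices outside $S$ with a neighbour in $S$ is $N(S)$. All constants hidden in asymptotic notation are absolute.

**Tree-width.** A tree decomposition assigns a bag of vertices to each node of a tree. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The tree-width $\mathrm{tw}(G)$ is the least possible size of a largest bag, minus one.

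**The Sherali-Adams Hierarchy.** We use the standard description by local distributions. A solution of level $r\ge2$ gives, for each set $S$ of at most $r$ vertices, a distribution on the independent subsets of $S$. These distributions must be consistent under restriction. This agrees with the lifting of the edge relaxation used in [19], up to a shift of the level by at most two.

Let $y_v$ be the probability that $v$ is chosen, and let $\mathrm{SA}_r(G,w)$ be the maximum of $\sum_v w_vy_v$. The integrality gap is $\mathrm{SA}_r(G,w)/\alpha(G,w)$. By Bienstock and Ozbay [4],
$$\mathrm{tw}(G[S])<r\quad\Longrightarrow\quad\sum_{v\in S}w_vy_v\le\alpha(G[S],w).\tag{1}$$
To see this, sample the bags from the root down, each conditioned on its intersection with its parent. The result is an independent set with marginals $y$.

**Noisy Graphs.** The distance of $G$ from the $H$-minor-free graphs is the least number of insertions and deletions of edges or vertices that make it $H$-minor-free. If the distance is $d$, then $G-X$ is $H$-minor-free for some set $X$ of at most $d$ vertices: take the deleted vertices and one end of each deleted edge. An $H$-minor-free graph is also $K_h$-minor-free.

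## 3 Decomposing Minor-Free Graphs

### 3.1 Separators with Costs

Let the vertices have positive costs $u_v$. The cost of a path includes both its ends. Call a function $f$ on the vertices *Lipschitz* if $f(v')\le f(v)+u_{v'}$ for every ordered pair of adjacent vertices $v,v'$. Given vertex sets $A_1,\dots,A_t$ and a nonempty $I\subseteq[t]$, let $D_I(v)$ be the least cost of a path from $v$ to $\bigcup_{i\in I}A_i$. This function is Lipschitz.

**Lemma 1.** *There is an absolute constant $\gamma\ge2$ with the following property. Consider a connected graph with costs $0<u_v\le1$, a probability measure $\mu$ on its vertices, and nonempty vertex sets $A_1,\dots,A_t$ with $1\le t\le h$. Suppose that*

*(a) for every Lipschitz $f$ there is a number $c_f$ with $\mu(|f-c_f|\ge s)\le e^{2-s}$ for all $s\ge0$;*

*(b) $\mu(D_I\le4)\ge |I|/(2h)$ for every nonempty $I\subseteq[t]$.*

*Then some connected set of cost at most $\gamma h$ meets every $A_i$.*

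*Proof.* By (b) and the fractional form of Hall's theorem, there are measures $\nu_1,\dots,\nu_t$, each of mass $1/(2h)$, such that $\sum_i\nu_i\le\mu$ and $\nu_i$ is supported on $\{D_{\{i\}}\le4\}$. By (a), if the law of a random vertex $x$ is at most $K\mu$, where $K\ge1$, then
$$\mathbb E|f(x)-c_f|\le\int_0^\infty\min(1,Ke^{2-s})\,ds=3+\ln K.\tag{2}$$

For $J\subseteq[t]$, let $F_J(v)$ be the least cost of a connected set that contains $v$ and meets $A_i$ for all $i\in J$. This function is Lipschitz. We claim that every $I\subseteq[t]$ of size $j\ge1$ has a subset $J$ with
$$|J|\ge j/2,\qquad \mathbb E_\mu F_J=O(jL),\qquad\text{where } L=10+\ln(2h/j).\tag{3}$$

Put $M=2048L$, and choose independent prizes $p_i$, $i\in I$, uniformly from $[0,M]$. Define
$$f_p(v)=\min_{T\ni v,\ T\text{ connected}}\Big(u(T)-\sum_{i\in I:\ T\cap A_i\neq\emptyset}p_i\Big),$$
and let $T_p(v)$ attain the minimum. The function $f_p$ is Lipschitz. Comparison with $T=\{v\}$ gives $u(T_p(v))\le jM+1$.

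Independently of $p$, choose $i\in I$ uniformly and then a vertex $x$ with law $2h\nu_i$. Let $x'\in A_i$ be joined to $x$ by a path of cost at most $4$. Choose $z$ with law $\mu$, independently of everything else. The law of $x$ is at most $(2h/j)\mu$, so (2) gives, for every fixed $p$,
$$\mathbb E|f_p(x')-f_p(z)|\le4+\big(3+\ln(2h/j)\big)+3=L.\tag{4}$$

Now fix $i,x',z$ and all prizes except $p_i$. Since $x'\in A_i$, the value $f_p(x')$ is a constant minus $p_i$. Also $f_p(z)=\min(P,Q-p_i)$, where $P$ comes from the sets that miss $A_i$ and $Q$ from those that meet it. Here $P=\infty$ is allowed. Let $\tau=Q-P$, which does not depend on $p_i$.

If $\tau\ge M/8$, then $f_p(x')-f_p(z)$ has slope $-1$ for $p_i\in[0,M/8]$. Its expected absolute value over $p_i$ is then at least $(M/8)^2/(4M)=M/256$. By (4),
$$\Pr[\tau\ge M/8]\le256L/M=1/8.$$
The set $T_p(z)$ meets $A_i$ whenever $p_i>\tau$. Hence it misses $A_i$ with probability at most $1/8+1/8=1/4$.

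Fix prizes for which this last bound holds. By Markov's inequality, the vertices $z$ for which $T_p(z)$ meets at least half of the sets indexed by $I$ have measure at least $1/2$. There are $2^j$ subsets of $I$, so some $J\subseteq I$ with $|J|\ge j/2$ satisfies
$$\mu(F_J\le jM+1)\ge2^{-j-1}.$$
Applying (a) with $s=j+3$ gives $c_{F_J}\le jM+j+4$. By (2), $\mathbb E_\mu F_J\le jM+j+7$. This proves (3).

Apply (3) to $[t]$, remove the resulting set $J_0$, and repeat to obtain a partition $J_0,J_1,\dots$ of $[t]$. At most $h/2^k$ indices remain at step $k$, and $j(10+\ln(2h/j))$ increases with $j$ on $(0,h]$. Therefore
$$\mathbb E_\mu\sum_kF_{J_k}=O\Big(\sum_{k\ge0}(k+1)h/2^k\Big)=O(h).$$
Take a vertex at which the sum is at most its mean, and unite the corresponding connected sets. ∎

The next lemma will let us move the boundaries of several branch sets at once. It is an additive variant of the confluent flow theorem of Chen et al. [6], and the three operations in its proof are theirs.

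**Lemma 2.** *Consider a digraph with $t$ designated sinks, which have no outgoing arcs, and with a nonnegative supply at every other vertex. Suppose that a flow carries all supplies to the sinks, with at most $1$ leaving each vertex and at most $h$ entering each sink. Then there are $t$ disjoint sets, one containing each sink, that cover all vertices of positive supply. Each set is connected in the underlying graph and has total supply at most $h+t$.*

*Proof.* Throughout, we merge parallel arcs and discard arcs without flow. The *load* of a sink is its inflow plus the supply already contracted into it. Let $\widehat D$ be the current digraph together with a reverse copy of each arc entering a sink. While an arc remains, perform the first operation that applies.

1. If a non-sink has only one outgoing arc, and this arc enters a sink, contract it. Loads do not change.

2. Suppose $\widehat D$ has a simple directed cycle other than an arc with its reverse copy. Decrease the flow on the original arcs of the cycle, and increase it at the same rate on the arcs whose reverse copies are used, until some arc vanishes. Conservation and loads are preserved, and no outflow increases.

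3. Otherwise ignore isolated vertices, and take a strong component of $\widehat D$ that no arc leaves. Every non-isolated vertex has an outgoing arc in $\widehat D$, so this component has at least two vertices. Since operation 2 does not apply, it is a tree whose edges are arcs into sinks, paired with their reverse copies. Since operation 1 does not apply, its leaves are sinks. Thus some sink $b$ has a single in-neighbour $v$, and $v$ has an arc to another sink $b'$. Move the flow on $vb$ to $vb'$.

Every operation reduces the number of arcs. Operation 3 raises one load by at most $1$ and isolates a sink permanently, so it occurs at most $t$ times. When no arc remains, all supply has been contracted into the sinks. The contracted sets are as required. ∎

**Theorem 1.** *Let $G$ be $K_h$-minor-free, with positive vertex costs $u$ and nonnegative vertex masses $m$. Put $\sigma=(2\gamma+2)h$. There is a set $Q$ with $u(Q)\le\sigma\|u\|_2$ such that each component of $G-Q$ has at most half of the total mass.*

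*Proof.* We may assume that the total mass is $1$ and that $\|u\|_2=h$. Call a set *heavy* if its mass exceeds $1/2$, and write $\mathrm{vol}(S)=\sum_{v\in S}u_v^2$.

The vertices of cost more than $1$ have total cost at most $h^2$. Remove them, and let $G=(V,E)$ now denote the remaining graph. Suppose, for a contradiction, that deleting any set of cost at most $(2\gamma+1)h^2$ leaves a heavy component.

A *position* consists of a heavy connected set $C$, a set $Z$, and disjoint, connected, pairwise adjacent sets $B_1,\dots,B_t\subseteq V\setminus C$, such that
$$N(C)\subseteq Z\cup B_1\cup\dots\cup B_t,\qquad u(Z)\le\mathrm{vol}(V\setminus C),\qquad u(N(C)\cap B_i)\le\gamma h\ \text{ for all } i.$$
The heavy component of $G$, with $Z=\emptyset$ and $t=0$, is a position. Choose a position with $|C|$ minimum. Discard any $B_i$ without a neighbour in $C$, and put $A_i=N(B_i)\cap C$.

Since $t<h$, we have $u(N(C))\le(\gamma+1)h^2$. Any two heavy sets intersect, so our assumption gives:

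$(*)$ If $Y\subseteq C$ and $u(Y)\le\gamma h^2$, then $G[C]-Y$ has a heavy component.

We verify the hypotheses of Lemma 1 in $G[C]$, with $\mu(v)=u_v^2/\mathrm{vol}(C)$.

*Hypothesis (a).* Let $f$ be Lipschitz on $G[C]$. Let $c_f$ be a median of $f$ with respect to $m$, so that neither $\{f<c_f\}$ nor $\{f>c_f\}$ is heavy. Give each vertex $v$ the interval $[f(v)-u_v,f(v)]$, and let $Y_s$ consist of the vertices whose interval contains $s$. Adjacent vertices have intersecting intervals. So in each component of $G[C]-Y_s$, the intervals lie all below $s$ or all above $s$.

For $s\ge c_f$ let
$$\phi(s)=\int_s^\infty u(Y_a)\,da\le\mathrm{vol}(\{f\ge s\}).$$
Suppose $u(Y_s)<\phi(s)$. By $(*)$, the graph $G[C]-Y_s$ has a heavy component $C'$, and it must lie below $s$. The nonempty set $\{f\ge s\}$ is disjoint from $C'$, and its volume pays for $Y_s$. Replacing $C$ by $C'$ and $Z$ by $Z\cup Y_s$ gives a smaller position, a contradiction.

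Hence $-\phi'(s)=u(Y_s)\ge\phi(s)$ for almost all $s\ge c_f$, and so $\phi(c_f+s)\le e^{-s}\mathrm{vol}(C)$ for $s\ge0$. The intervals have length at most $1$, which gives $\mu(f\ge c_f+s)\le e^{1-s}$.

For $s\le c_f$, argue in the same way with $\int_{-\infty}^s u(Y_a)\,da\le\mathrm{vol}(\{f-u\le s\})$. This time the heavy component lies above $s$. We obtain $\mu(f\le c_f-s)\le e^{-s}$ for $s\ge0$. Since $e+1<e^2$, (a) follows.

*Hypothesis (b).* Suppose that $\mu(D_I\le4)<|I|/(2h)$, and use the sets $Y_s$ for $f=D_I$. We have
$$\int_0^1u(Y_s)\,ds\le\mathrm{vol}(\{D_I\le2\})<h|I|.$$
So $u(Y_s)<h|I|$ for some $s\in[0,1]$. Let $C'$ be the heavy component of $G[C]-Y_s$.

If $C'$ lies below $s$, then $c_f\le1$. By (a), $\mu(D_I\le4)\ge1-e^{-1}>1/2$, contrary to our supposition. Thus $C'$ lies above $s$. The interval of every vertex of $\bigcup_{i\in I}A_i$ starts at $0$, so $Y_s$ meets all paths in $G[C]$ from this union to $C'$.

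Form a network on $G[C]$ with target $C'$, in which each $v\in C\setminus C'$ has capacity $u_v$. For each $i\in I$ add a source vertex $b_i$ of capacity $h$, with arcs to $A_i$. The set $Y_s$ is a vertex cut, so a minimum vertex cut has capacity less than $h|I|$. Let $Y$ be its part in $C$, and let $I'$ index the sources outside it. Then $I'\neq\emptyset$. Let $C''$ be the component of $G[C]-Y$ containing $C'$. It avoids $A_i$ for all $i\in I'$, so $C''\ne C$.

Decompose a maximum flow into paths. Each path meets the minimum cut exactly once, and each $v\in Y$ carries flow $u_v$. The paths through $Y$ therefore start at sources indexed by $I'$, and they avoid $C''$ until they reach $Y$. Truncate these paths at $Y$ and reverse them. The resulting flow satisfies Lemma 2, with supply $u_v$ at each $v\in Y$ and with sinks $b_i$, $i\in I'$.

Lemma 2 lets us enlarge the sets $B_i$, $i\in I'$, by disjoint subsets of $C\setminus C''$ that together cover $Y$. Each enlarged set is connected and receives vertices of $Y$ of total cost at most $h+t\le\gamma h$. These are its only vertices that can lie in $N(C'')$. Since $N(C'')\subseteq N(C)\cup Y$, we have a position with $C''$ in place of $C$. This contradiction proves (b).

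By Lemma 1 there is a connected set $B_{t+1}\subseteq C$ of cost at most $\gamma h$ that meets every $A_i$. If $t=0$, take any single vertex. By $(*)$, the graph $G[C]-B_{t+1}$ has a heavy component. With $Z$ and $B_1,\dots,B_{t+1}$ it forms a smaller position, which is the final contradiction. ∎

### 3.2 From Separators to Small Tree-width

**Theorem 2.** *Let $G=(V,E)$ be $K_h$-minor-free, with nonnegative vertex weights $w$, and let $0<\eta\le1$. There is a set $Y$ with $w(Y)\le\eta\,w(V)$ and*
$$\mathrm{tw}(G-Y)<336\,\sigma^2/\eta=O(h^2/\eta).$$

*Proof.* Delete the vertices of weight zero, and put $k=28\sigma/\eta$. We describe a recursive procedure. Its input is a pair of disjoint sets $(P,S)$ with $|S|\le8\sigma k$. It deletes some vertices of $P$ and returns a tree decomposition of the rest of $G[P\cup S]$, with $S$ contained in the root bag. The first call has all vertices in $P$ and $S=\emptyset$.

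If $|P|>k^2$, choose by continuity a threshold $\theta>0$ such that the costs
$$u_v=\min(1,w_v/\theta)\qquad(v\in P)$$
satisfy $\sum_{v\in P}u_v^2=k^2$. If $|P|\le k^2$, put $u_v=1$ on $P$. In both cases put $u_v=1$ on $S$. Since $|S|\le8\sigma k\le k^2$, we have $\|u\|_2\le2k$.

Apply Theorem 1 to $G[P\cup S]$ twice, once with mass $u_v^2$ on $P$ and once with unit mass on $S$. Let $Q$ be the union of the two separators, so that $u(Q)\le4\sigma k$. Delete the vertices of $Q$ of cost less than $1$. The remaining set $Q^+\subseteq Q$ has at most $4\sigma k$ vertices.

The root bag is $S\cup Q^+$. For each component $P'$ of $G[P\setminus Q]$, recurse on $(P',S')$ with $S'=N(P')\cap(S\cup Q^+)$, and attach the result to the root. The vertices of $S'\setminus Q^+$ belong to $S$ and lie in a single component of $G[P\cup S]-Q$. Hence
$$|S'|\le|S|/2+4\sigma k\le8\sigma k.$$
Each $P'$ is a proper subset of $P$, so the recursion ends. It produces a tree decomposition whose bags have size at most $12\sigma k=336\sigma^2/\eta$.

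It remains to bound the deleted weight. Only calls with $|P|>k^2$ delete anything. Such a call deletes weight at most
$$4\sigma k\theta=\frac{4\sigma}{k}\sum_{v\in P}\theta u_v^2=\frac{4\sigma}{k}\sum_{v\in P}w_v\min\Big(\frac{\theta}{w_v},\frac{w_v}{\theta}\Big).\tag{5}$$
A child $P'$ satisfies $\sum_{v\in P'}u_v^2\le k^2/2$. If it has a threshold $\theta'$, then $k^2\le\max(1,\theta/\theta')^2\,k^2/2$, and so $\theta'\le\theta/\sqrt2$.

The calls whose set $P$ contains a fixed vertex $v$ form a chain. Along this chain the minima in (5) sum to at most $2/(1-2^{-1/2})<7$. The total deleted weight is therefore at most $(28\sigma/k)\,w(V)=\eta\,w(V)$. ∎

## 4 Gap Instances

Fix a sufficiently large constant $\Delta$ divisible by $4$, with $2\sqrt\Delta+1\le\Delta/100$. By the Gilbert-Varshamov bound there is a subspace $W\subseteq\mathbb F_2^\Delta$ of dimension $3\Delta/4$ whose nonzero vectors have Hamming weight at least $\Delta/50$.

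By Marcus, Spielman and Srivastava [20], there are $\Delta$-regular graphs $R_0=K_{\Delta,\Delta},R_1,R_2,\dots$ with second largest eigenvalue at most $2\sqrt\Delta$, each a two-fold cover of the preceding one. Fix $j$, and put $N=|V(R_j)|=2^{j+1}\Delta$. By Alon and Chung [1], a vertex set $A$ spans at most $\frac12|A|(\Delta|A|/N+2\sqrt\Delta)$ edges of $R_j$.

Put a variable over $\mathbb F_2$ on each edge of $R_j$. At each vertex $a$, regard a copy $W_a$ of $W$ as a space of linear forms in the incident variables. For a linear map $b_a:W_a\to\mathbb F_2$, *constraint $a$* requires of an assignment $z$ that $f(z)=b_a(f)$ for all $f\in W_a$.

Choose the maps $b_a$ independently and uniformly. A fixed assignment satisfies each constraint with probability $2^{-3\Delta/4}$. So the probability that some assignment satisfies at least $3N/4$ constraints is at most
$$2^{\Delta N/2}\cdot2^N\cdot2^{-9\Delta N/16}<1.$$
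Fix maps for which no assignment does.

Let $\Gamma_j$ have a vertex for each pair consisting of a constraint and a satisfying assignment of its $\Delta$ variables. Join two vertices when they disagree on a variable. This graph has $2^{\Delta/4}N$ vertices and bounded degree. Every assignment $z$ defines an independent set $I(z)$, consisting of the vertices that agree with it.

**Lemma 3.** *We have $\alpha(\Gamma_j)\le3N/4$. Moreover, there are consistent distributions $\mathcal D_T$ on assignments to the sets $T$ of at most $N/200$ variables, such that $\mathcal D_T$ satisfies every constraint whose variables lie in $T$. Consequently $\mathrm{SA}_r(\Gamma_j)\ge N$ for $2\le r\le N/(400\Delta)$.*

*Proof.* An independent set consists of compatible satisfying assignments of distinct constraints. This gives the first claim.

Consider a sum $\sum_{a\in A}f_a$ with $0\ne f_a\in W_a$ and $|A|\le N/100$. Cancellation occurs only on edges inside $A$, so the sum has weight at least
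$$|A|\big(\Delta/50-\Delta/100-2\sqrt\Delta\big)\ge|A|.\tag{6}$$

Call a form $f$ of weight at most $N/200$ *derivable* if it is such a sum. By (6), the sum has at most $N/200$ terms. It is unique, by (6) applied to the difference of two representations. So we may define $b(f)=\sum_a b_a(f_a)$.

Adding two representations gives at most $N/100$ terms. Hence the derivable forms supported on $T$ form a subspace on which $b$ is linear. Let $\mathcal D_T$ be uniform on the solutions of the equations $f(z)=b(f)$ from this subspace. Its projection to $T'\subseteq T$ is uniform on the solutions of those equations that are supported on $T'$, and so equals $\mathcal D_{T'}$. If $T$ contains the variables of constraint $a$, then every form in $W_a$ is derivable, so the constraint holds.

Finally, given a set $S$ of at most $r$ vertices, sample their variables from these distributions and take $I(z)\cap S$. This is a solution of level $r$, and each constraint contributes $1$ to its value. ∎

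To remove crossings we use the gadget of Garey, Johnson and Stockmeyer [12]; see also [13]. It is a plane graph $J$ with four terminals $a,b,a',b'$, in this order on its outer face. Suppose that two disjoint edges $pp'$ and $qq'$ of any graph are replaced by a copy of $J$ and the edges $pa,p'a',qb,q'b'$. Then the independence number increases by exactly $9$.

This implies that, for any choice of one terminal from $\{a,a'\}$ and one from $\{b,b'\}$, the graph $J$ has an independent set of size $9$ avoiding both. Indeed, applying the replacement to two edges with a pendant vertex at each of their four ends shows that $\alpha(J)\le9$. Now apply it with pendant vertices only at $p'$ and $q'$. An independent set of size $13$ must contain $p$, $q$ and nine vertices of $J$, so it avoids $a$ and $b$. The other choices are handled in the same way.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $h\ge5$ and $0<\epsilon\le c$, some $K_h$-minor-free graph with unit weights has integrality gap greater than $1+\epsilon$ at every level $r\le ch^2/\epsilon$.*

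*Proof.* Choose the largest $i$ with $|E(R_i)|<(h-3)(h-4)/12$, and put $g=|V(R_i)|$. Thicken $R_i$ to an orientable surface, with a disc for each vertex and a band for each edge. Its genus is at most $|E(R_i)|$. By Euler's formula, no graph embedded in it has a $K_h$ minor. If no such $i$ exists, then $h$ is bounded by an absolute constant. In that case use a single disc and put $g=1$. In both cases $g=\Theta(h^2)$.

Take $j\ge i$ (any $j$ in the case of a single disc), and put $L=N/g$. The covering map from $R_j$ to $R_i$ assigns $L$ constraints to each disc. Place the vertices of $\Gamma_j$ in the discs of their constraints. Edges between different discs run in parallel along the bands. Each disc then contains $O(L)$ pieces of edges, which can be drawn with $O(L^2)$ crossings.

Now take a drawing of $\Gamma_j$ on this surface with the fewest crossings. It has $x=O(gL^2)=O(NL)$ crossings, each between two disjoint edges. Replace the crossings one at a time by copies of $J$. The resulting graph $G$ is embedded in the surface, so it is $K_h$-minor-free, and
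$$\alpha(G)\le3N/4+9x.$$

Orient the edges of $\Gamma_j$. We extend any independent set $I$ of $\Gamma_j$ to $G$ by choosing nine independent vertices in each gadget, using a fixed choice for each of the four pairs of avoided terminals. For each of the two original edges $p\to p'$ through the gadget, avoid the terminal nearer to $p$ if $p\in I$, and the terminal nearer to $p'$ otherwise.

The extension is independent. If $p\in I$, then $p'\notin I$, and every connecting edge along $pp'$ has its forward end omitted. If $p\notin I$, then every such edge has its backward end omitted.

For $I=I(z)$, the state of an original vertex or of an entire gadget depends on at most $2\Delta$ variables. The distributions of Lemma 3 therefore give a solution for $G$ at every level $r\le N/(400\Delta)$, of value $N+9x$. The gap is at least
$$1+\frac{N}{4(N+9x)}\ge1+\frac{c_1}{L}$$
for an absolute constant $c_1>0$.

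Increasing $j$ by one doubles $L$, and the first available value of $L$ is at most $2\Delta$. So for small $\epsilon$ we can arrange that $c_1/(4\epsilon)\le L\le c_1/(2\epsilon)$. The gap then exceeds $1+\epsilon$, and $N=gL=\Omega(h^2/\epsilon)$. ∎

## 5 Main Result: Tight Bounds for Noisy Minor-Free Graphs

**Theorem 4.** *There are absolute constants $C,c>0$ with the following properties. Let $H$ have $h\ge2$ vertices, let $0<\epsilon\le1$, and let $r\ge Ch^2/\epsilon$.*

*(i) For every graph $G$, all nonnegative weights $w$, and every vertex set $X$ such that $G-X$ is $H$-minor-free,*
$$\mathrm{SA}_r(G,w)\le(1+\epsilon)\,\alpha(G,w)+w(X).$$

*(ii) If $G$ has $n$ vertices, unit weights, and distance $d\le n/2$ from an $H$-minor-free graph, then its integrality gap at level $r$ is at most*
$$1+\epsilon+4hd/n.$$

*For $H=K_h$ with $h\ge5$, the level and the noise term are optimal in the following sense.*

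*(iii) For $0<\epsilon\le c$, some $K_h$-minor-free graph with unit weights has gap greater than $1+\epsilon$ at every level up to $ch^2/\epsilon$.*

*(iv) For every level $r\ge2$ and all integers $n,d$ with $r/c\le d\le n/h$, some $n$-vertex graph with unit weights has gap at least $1+chd/n$ at level $r$, and becomes $K_h$-minor-free when at most $d$ edges are deleted.*

*Proof.* (i) Let $y$ be the marginals of an optimal solution of level $r$. Apply Theorem 2 to $G-X$, with weights $w_vy_v$ and with $\eta=\epsilon/(1+\epsilon)\ge\epsilon/2$. If $C$ is large enough, the resulting set $Y$ satisfies $\mathrm{tw}(G-X-Y)<r$. By (1),
$$(1-\eta)\sum_{v\notin X}w_vy_v\le\sum_{v\notin X\cup Y}w_vy_v\le\alpha(G,w).$$
Since $1/(1-\eta)=1+\epsilon$ and the vertices of $X$ contribute at most $w(X)$, the claim follows.

(ii) Take $X$ with $|X|\le d$ as in Section 2. Duchet and Meyniel [10] showed that a $K_h$-minor-free graph on $n'$ vertices has an independent set of size at least $n'/(2h)$. Hence $\alpha(G)\ge(n-d)/(2h)\ge n/(4h)$. Now divide the inequality in (i) by $\alpha(G)$.

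(iii) This is Theorem 3.

(iv) Take the largest $j$ such that $\Gamma_j$ has at most $d$ vertices and at most $d$ edges. If $c$ is small enough, this $j$ exists, $N=\Theta(d)$, and $r\le N/(400\Delta)$. Bring the number of vertices up to $n$ by adding $q\le\lceil n/(h-1)\rceil\le3n/h$ disjoint cliques, each with at most $h-1$ vertices. Deleting the edges of $\Gamma_j$ leaves a $K_h$-minor-free graph.

By Lemma 3, the relaxation has value at least $N+q$, while the independence number is at most $3N/4+q$. Since $N+q\le4n/h$, the gap is at least $1+Nh/(16n)=1+\Omega(hd/n)$. ∎

## 6 Discussion

Part (i) applies to every induced subgraph. On $H$-minor-free graphs the relaxation therefore has the downward property of [19]. By Lemma 1 of that paper, level $O(h^2/\epsilon)$ also gives at least $1-\epsilon$ times the optimum of unweighted Min Vertex Cover on these graphs, in the absence of noise.

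The tree-width bound in Theorem 2 is itself optimal up to a constant for $h\ge5$ and small $\eta$, since an asymptotically smaller bound would contradict Theorem 3 through the proof of (i).

As in [19], the decomposition appears only in the analysis. The linear program does not need to find the noise, the separators or the prize-collecting sets. Our lower bounds concern excluded cliques, and it remains to determine the right level for a sparse excluded graph $H$.
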